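# Sharp bounds on the number of constraint qualifications and closedness assumptions in strong Karush-Kuhn-Tucker conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** For a problem with $m$ objectives, Luu's strong Karush-Kuhn-Tucker theorem assumes $m$ radial constraint qualifications and the weak\* closedness of $m$ sets. We study how many of these hypotheses are needed when the critical cone has nonempty interior in a closed subspace of finite codimension $c$. It suffices that $c+1$ of the sets be closed. Two radial qualifications suffice for convex, semialgebraic or analytic data, whereas $m-1$ do not suffice for $C^\infty$ data. For $C^{1,\alpha}$ data on a Banach space, without a set constraint, all $2m$ hypotheses can be replaced by $c+2$ error bounds of order $\theta>1/(1+\alpha)$. At the order $1/(1+\alpha)$, even $m-1$ error bounds together with their qualifications are not enough. The numbers $c+1$ (for $c\ge1$), $2$ and $c+2$ cannot be lowered. The main tool is a Helly-type theorem for nonconvex inequality systems.

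## 1 Introduction

Strong Karush-Kuhn-Tucker conditions assign a positive multiplier to every objective. Since Maeda [9], they have usually been obtained by treating all objectives but the $s$-th as constraints and imposing a qualification on the resulting set $Q_s$, for every $s$. Nonsmooth results of this kind are given in [2], [3], [7]. Luu [8, Theorem 4.1] works in Banach spaces with the convexificators of Jeyakumar and Luc [5]. For each $s$ he assumes a radial qualification of Abadie type and the weak\* closedness of a set $H_s$, and he then adds up $m$ multiplier rules. The weakest qualifications found in [4], [13] concern other pairs of optimality and stationarity notions.

Each multiplier rule in Luu's sum guarantees only one positive multiplier, so all $2m$ hypotheses appear to be needed. We show that, in several large classes of problems, a few of them force all the multipliers to be positive. Their number is governed by the codimension $c$ of the critical cone and does not depend on $m$. In $\mathbb R^n$, any $n$ closedness assumptions suffice. Any $n+1$ Abadie qualifications suffice if the data are convex, or if they are paraconvex and the corresponding systems have error bounds above a critical order. Examples show that these numbers and the critical order are exact.

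Helly's theorem was used by Ehrgott and Nickel [1] to bound the number of criteria needed to decide Pareto optimality under convexity assumptions. Our Theorem 4.1 combines Radon's proof of Helly's theorem [11] with an iteration of Lyusternik-Graves type, and its convex case is close to Helly's theorem itself. Linear error bounds for lower-$C^1$ functions in $\mathbb R^n$ can also be studied through subdifferential criteria [6] and Carathéodory's theorem. The passage from an Abadie condition on the full system to a primal optimality condition (Lemma 3.1) is standard. To our knowledge, the bounds in terms of $c$, the critical order and the matching examples are new.

## 2 Notions and definitions

Let $X$ be a real Banach space. We write $B_\rho$ for the open ball of radius $\rho$ about $0$, and $d(x,E)$ for the distance from $x$ to $E$. The reference point is always $0$. The contingent cone and the sequential radial cone of a set $E\ni0$ are

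$$K(E)=\{v:\exists\, v_l\to v,\ t_l\downarrow0,\ t_lv_l\in E\},\qquad Z(E)=\{v:\exists\, t_l\downarrow0,\ t_lv\in E\}.$$

Let $\varphi^-(0;v)$ and $\varphi^+(0;v)$ be the lower and upper Dini derivatives of $\varphi:X\to\mathbb R$. A weak\* closed set $\partial^*\varphi\subseteq X^*$ is an *upper convexificator* if $\varphi^-(0;v)\le\sup_{\xi\in\partial^*\varphi}\langle\xi,v\rangle$ for all $v$. It is *upper semi-regular* if the same holds with $\varphi^+$.

Let $J=\{1,\dots,m\}$, and let $I$, $L$ be finite. We consider the problem

$$\text{(MP)}\qquad\min\ (f_1,\dots,f_m)(x)\quad\text{s.t.}\quad x\in C,\quad g_i(x)\le0\ (i\in I),\quad h_j(x)=0\ (j\in L).$$

We suppose that $0$ is feasible and $f(0)=0$, and put $I_0=\{i:g_i(0)=0\}$. The point $0$ is a *local Pareto minimum* if $f(x)=0$ for every feasible $x$ near $0$ with $f(x)\le0$. Set

$$Q=\{x\in C: f_k(x)\le0\ (k\in J),\ g_i(x)\le0\ (i\in I_0),\ h_j(x)=0\ (j\in L)\}.$$

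The set $Q_s$ is obtained by omitting the inequality $f_s\le0$. Thus $Q_s\cap Q_{s'}=Q$ for $s\ne s'$.

The following assumption, essentially Assumption 4.1 of [8], is in force whenever (MP) is discussed.

**Assumption 2.1** Each $f_k$ has a nonempty bounded upper semi-regular convexificator $\partial^*f_k$. Each $g_i$ with $i\in I_0$ has a nonempty upper convexificator $\partial^*g_i$, and the other $g_i$ are continuous at $0$. Each $h_j$ has a Gâteaux derivative $\nabla h_j$ at $0$.

Fix a nonempty closed convex cone $T\subseteq X$ with negative polar $T^0$, and put

$$D=T^0+\sum_{i\in I_0}\mathbb R_+\operatorname{co}\partial^*g_i+\sum_{j\in L}\mathbb R\nabla h_j,\qquad N=D+\sum_{k\in J}\mathbb R_+\operatorname{co}\partial^*f_k,$$

$$N_s=D+\sum_{k\ne s}\mathbb R_+\operatorname{co}\partial^*f_k,\qquad H_s=\operatorname{co}\partial^*f_s+N_s.$$

The *strong Karush-Kuhn-Tucker condition* is

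$$0\in\sum_{k\in J}\lambda_k\operatorname{co}\partial^*f_k+D\quad\text{for some }\lambda_1,\dots,\lambda_m>0.\tag{SKKT}$$

Write $\sigma_k(v)=\sup_{\xi\in\partial^*f_k}\langle\xi,v\rangle$. The *critical cone* is

$$\Gamma=\{v\in X:\langle\xi,v\rangle\le0\ \ \forall\xi\in N\}\subseteq T.$$

We say that $\Gamma$ *has codimension* $c$ if its closed linear span $V$ has codimension $c<\infty$ and $\Gamma$ has nonempty interior relative to $V$. Such a $c$ exists whenever $\dim X<\infty$ or $\Gamma$ is polyhedral.

We use the radial and Abadie qualifications

$$(R_s)\quad\Gamma\subseteq Z(Q_s),\qquad\qquad(A_s)\quad\Gamma\subseteq K(Q_s).$$

Luu's qualification $(CQ_s)$ requires that $Z(Q_s)$ contain every $v\in Z(C)$ with $f_k^-(0;v)\le0$ $(k\ne s)$, $g_i^-(0;v)\le0$ $(i\in I_0)$ and $\langle\nabla h_j,v\rangle=0$ $(j\in L)$. He takes $T\subseteq Z(C)$, in which case $(CQ_s)\Rightarrow(R_s)\Rightarrow(A_s)$. His Theorem 4.1 gives (SKKT) at a local Pareto minimum if, for all $s\in J$, $(CQ_s)$ holds and $H_s$ is weak\* closed.

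**Remark 2.1** Let $X=\mathbb R^n$. If $\Gamma=\{0\}$, then the convex cone $N$ is dense, so $N=\mathbb R^n$ and (SKKT) holds. Otherwise $c\le n-1$. Hence the numbers $c+1$ and $c+2$ in the results on (MP) below may be replaced by $n$ and $n+1$.

## 3 Strong Karush-Kuhn-Tucker conditions with fewer closedness assumptions

We begin with the usual primal condition.

**Lemma 3.1** *Let $0$ be a local Pareto minimum of (MP). Suppose that $\Gamma\subseteq Z(Q)$, or that $\Gamma\subseteq K(Q)$ and $f$ is Lipschitz near $0$. Then*

$$\sigma_k(v)=0\qquad(\forall k\in J,\ \forall v\in\Gamma).\tag{1}$$

**Proof** Points of $Q$ near $0$ are feasible, because the inactive constraints are continuous at $0$. Hence $f$ vanishes at these points. In both cases it follows that $0\le f_k^+(0;v)\le\sigma_k(v)\le0$ for $v\in\Gamma$. $\square$

**Theorem 3.1** *Assume that (1) holds, that $\Gamma$ has codimension $c$, and that $H_s$ is weak\* closed for $c+1$ indices $s$. Then (SKKT) holds.*

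**Proof** Let $S$ be the set of these indices. Closures are taken in the weak\* topology.

We first show that $0\in H_s$ for $s\in S$. Otherwise, separation gives $u\in X$ with $\sup_{\xi\in H_s}\langle\xi,u\rangle<0$. Since $N_s$ is a cone, $u$ is nonpositive on $N_s$, and $\sigma_s(u)<0$. So $u\in\Gamma$, contrary to (1). From $0\in H_s$ and $H_s+N_s\subseteq H_s$ we get

$$\overline{N_s}\subseteq H_s\subseteq N\qquad(s\in S).\tag{2}$$

Choose $v\in\Gamma$ such that $v+u\in\Gamma$ for all $u\in V$ with $\|u\|\le1$. By the Hahn-Banach theorem,

$$d(\xi,V^\perp)=\|\xi|_V\|\le-\langle\xi,v\rangle\qquad(\xi\in N).\tag{3}$$

Let us show that $V^\perp\subseteq N$. Take $\eta\in V^\perp$. By the bipolar theorem $\eta\in\overline N$, so $\eta$ is the limit of a net

$$\eta^a=\delta^a+\sum_{k\in J}\xi_k^a,\qquad\delta^a\in D,\quad\xi_k^a\in\mathbb R_+\operatorname{co}\partial^*f_k.$$

Every summand is nonpositive at $v$, and $\langle\eta^a,v\rangle\to0$. Hence $\langle\xi_k^a,v\rangle\to0$ for each $k$. By (3), there are $\zeta_s^a\in V^\perp$ with $\|\xi_s^a-\zeta_s^a\|\to0$.

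Since $|S|>\dim V^\perp$, there is a nontrivial relation $\sum_{s\in S}\beta_s^a\zeta_s^a=0$. Normalize it so that $|\beta_s^a|\le1$ for all $s$ and $\beta^a_{s(a)}=1$ for some $s(a)\in S$. Then

$$\eta^a-\sum_{s\in S}\beta_s^a\xi_s^a\in N_{s(a)},\qquad\Big\|\sum_{s\in S}\beta_s^a\xi_s^a\Big\|\to0.$$

Consequently $\eta\in\bigcup_{s\in S}\overline{N_s}$, and (2) gives $\eta\in N$.

Finally, each $\partial^*f_k$ is weak\* compact. By (1), it contains some $\xi_k$ with $\langle\xi_k,v\rangle=0$, and (3) gives $\xi_k\in V^\perp$. Thus $-\sum_{k\in J}\xi_k\in N$, which yields (SKKT) with all $\lambda_k\ge1$. $\square$

Call a set $E\ni0$ *non-oscillating* if $v\in Z(E)$ implies $tv\in E$ for all small $t>0$. Convex sets and semialgebraic sets have this property. So do sets cut out of a convex set by finitely many analytic equations and inequalities.

**Theorem 3.2** *Let $0$ be a local Pareto minimum of (MP), and let $\Gamma$ have codimension $c$. Assume that, for two indices $s$, the set $Q_s$ is non-oscillating and $(R_s)$ holds. If $c+1$ of the sets $H_1,\dots,H_m$ are weak\* closed, then (SKKT) holds.*

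**Proof** Let $s,s'$ be the two indices. For $v\in\Gamma$ and small $t>0$ we have $tv\in Q_s\cap Q_{s'}=Q$. Apply Lemma 3.1 and Theorem 3.1. $\square$

## 4 Strong Karush-Kuhn-Tucker conditions with fewer Abadie qualifications

The last argument fails for contingent cones, since two sets with a common tangent direction may meet only at $0$. We now show that, under suitable assumptions, this cannot happen to $c+2$ of the sets $Q_s$.

Consider a finite system $\varphi_i\le0$ $(i\in\Lambda)$ that is satisfied at $0$, with each $\varphi_i$ Lipschitz near $0$. Let $Q$ be its solution set, and put

$$r_s=\max\{0,\ \varphi_i\ (i\ne s)\},\qquad Q_s=\{x:r_s(x)=0\}.$$

For (MP) with $C$ closed, the system consists of the $f_k$, the active $g_i$, the $\pm h_j$ and $d(\cdot,C)$. The notation then agrees with Section 2. We say that $Q_s$ has an *error bound of order* $\theta\in(0,1]$ if $d(x,Q_s)\le\kappa r_s(x)^\theta$ near $0$ for some $\kappa>0$. Error bounds for other subsystems are defined in the same way.

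Consider the inequality

$$\varphi((1-\lambda)x+\lambda y)\le(1-\lambda)\varphi(x)+\lambda\varphi(y)+b\lambda(1-\lambda)\|x-y\|^{1+\alpha}\qquad(0\le\lambda\le1).\tag{4}$$

For $0<\alpha\le1$, the function $\varphi$ is *paraconvex of order* $1+\alpha$ [12] if (4) holds near $0$ for some $b>0$. Convex functions, $C^{1,\alpha}$ functions, and their finite sums and maxima are examples. It is *approximately convex* [10] if, for every $b>0$, (4) holds with $\alpha=0$ in some neighbourhood of $0$. Every $C^1$ function is approximately convex.

For a set $S\subseteq\Lambda$ we introduce the following assumption.

**Assumption 4.1** One of the following holds.

(a) All $\varphi_i$ are convex.

(b) All $\varphi_i$ are approximately convex, and each $Q_s$ $(s\in S)$ has an error bound of order $1$.

(c) All $\varphi_i$ are paraconvex of order $1+\alpha$, and each $Q_s$ $(s\in S)$ has an error bound of order $\theta>1/(1+\alpha)$.

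Recall Radon's theorem [11]: a family of at least $c+2$ points in a $c$-dimensional affine space splits into two subfamilies whose convex hulls meet. We call a common point of two such hulls a *Radon point* of the family.

**Lemma 4.1** *Under Assumption 4.1, for every $\eta>0$ there is $\rho>0$ such that the following hold for all $s\in S$.*

(i) *If $x,y\in Q_s\cap B_\rho$ and $0<\lambda\le\frac12$, then $d(x+\lambda(y-x),Q_s)\le\eta\lambda\|y-x\|$.*

(ii) *If $z$ is a Radon point of a family $x_j\in Q_j\cap B_\rho$ $(j\in S)$ of diameter $\Delta$, then $d(z,Q_s)\le\eta\Delta$.*

**Proof** In case (c), put $\gamma=\theta(1+\alpha)>1$.

We first prove (ii). Each index $i\in\Lambda$ is absent from one of the two subfamilies, and $\varphi_i\le0$ at all points of that subfamily. In case (a), this gives $z\in Q$. In cases (b) and (c), repeated use of (4) gives $\varphi_i(z)\le|S|b\Delta^{1+\alpha}$, where $\alpha=0$ in case (b). The error bound then yields (ii), since $b$ is arbitrarily small in case (b), and $\gamma>1$ in case (c).

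Assertion (i) is immediate in cases (a) and (b). In case (c), write $\lambda=\mu^l$ with an integer $l\ge1$ and $\mu\in[\frac14,\frac12]$. Put $y_0=y$ and $b'=2\kappa b^\theta$. Using (4) and the error bound, choose successively $y_{j+1}\in Q_s$ with

$$\|y_{j+1}-x-\mu(y_j-x)\|\le b'\|y_j-x\|^\gamma.$$

For small $\rho$ we have $\|y_{j+1}-x\|\le\frac34\|y_j-x\|$, so the construction stays in $B_{3\rho}$. The vectors $u_j=\mu^{-j}(y_j-x)$ satisfy

$$\|u_{j+1}-u_j\|\le\varepsilon_j\|u_j\|,\qquad\varepsilon_j=4b'\big(2\rho(3/4)^j\big)^{\gamma-1}.$$

Therefore $\|u_l-u_0\|\le(\exp\sum_j\varepsilon_j-1)\|u_0\|\le\eta\|u_0\|$ for small $\rho$, independently of $l$. Multiplying by $\lambda$ gives (i). $\square$

We can now state the Helly-type theorem.

**Theorem 4.1** *Let $V\subseteq X$ be a closed subspace of finite codimension $c$, let $v\in V$, and put $W=\{w\in V:\|w-v\|\le1\}$. Let Assumption 4.1 hold with $|S|\ge c+2$. Suppose that one of the following holds for all $s\in S$:*

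$$\sup_{w\in W}d(tw,Q_s)=o(t)\quad(t\downarrow0);\tag{5}$$

$$\dim V<\infty\quad\text{and}\quad W\subseteq K(Q_s).\tag{6}$$

*Then $W\subseteq K(Q)$, and there is $\kappa_0>0$ such that*

$$d(z,Q)\le\kappa_0\max_{s\in S}d(z,Q_s)\quad\text{for all }z\text{ near }0.\tag{7}$$

**Proof** Let $P$ be a bounded linear projection onto $V$. Put $p=\max\{1,\|P\|\}$ and $R=\|v\|+1$.

*Step 1. For every $\varepsilon>0$ there is $\delta>0$ such that*

$$d(x+\tau w,Q_s)<\varepsilon\tau\qquad(s\in S,\ x\in Q_s\cap B_\delta,\ w\in W,\ 0<\tau<\delta).\tag{8}$$

Choose $\eta\in(0,1)$ with $(R+4)\eta<\varepsilon$, and take $\rho$ from Lemma 4.1. There is $t_0>0$ such that, for all $s\in S$ and $w\in W$, one can find

$$t\in[t_0,\rho/(R+1)],\qquad y\in Q_s,\qquad\|y-tw\|<\eta t.$$

Under (5) this is clear. Under (6) it follows from the compactness of $W$, because the last inequality is an open condition on $w$. Note that $y\in B_\rho$.

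Let $x\in Q_s$ with $\|x\|<\eta t_0$, let $0<\tau<t_0/2$, and put $\lambda=\tau/t$. Then

$$\|\lambda(y-x)-\tau w\|\le2\eta\tau,\qquad\lambda\|y-x\|\le(R+2)\tau.$$

Lemma 4.1(i) gives $d(x+\tau w,Q_s)\le(R+4)\eta\tau$, which proves (8).

*Step 2. Fix $\delta$ corresponding to $\varepsilon=1/(2p)$. Let $s\in S$, $x\in Q_s$, $\tau>0$ and $a\in V$ satisfy*

$$\|x\|+(R+1)\tau<\delta,\qquad\|a-Px-\tau v\|\le\tau/2.$$

*Then there is $x'\in Q_s$ with $Px'=a$ and $\|x'-x\|\le(R+1)\tau$.*

We may take $\delta$ so small that all $\varphi_i$ are continuous on $B_\delta$. Put $\tau_j=2^{-j}\tau$ and $x_0=x$. Suppose that $x_j\in Q_s$ has been chosen and that $e_j=a-Px_j-\tau_jv$ satisfies $\|e_j\|\le\tau_{j+1}$. Then $v+e_j/\tau_{j+1}\in W$, so (8) provides

$$x_{j+1}=x_j+\tau_{j+1}v+e_j+q_j\in Q_s,\qquad\|q_j\|\le\frac{\tau_{j+1}}{2p}.$$

It follows that $e_{j+1}=-Pq_j$, whence $\|e_{j+1}\|\le\tau_{j+2}$. Moreover, $\|x_{j+1}-x_j\|\le(R+1)\tau_{j+1}$. The sequence therefore stays in $B_\delta$ and converges to a point $x'$ with the required properties.

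*Step 3.* Put $\beta(z)=\max_{s\in S}d(z,Q_s)$, so that $\beta(z)\le\|z\|$. Let $z$ be near $0$ with $\beta(z)>0$. Choose $x_s\in Q_s$ with $\|x_s-z\|\le2\beta(z)$, and apply Step 2 to each $x_s$ with

$$\tau=4p\beta(z),\qquad a=Pz+\tau v.$$

We obtain points $x_s'\in Q_s$ with

$$Px'_s=a,\qquad\|x_s'-z\|\le\kappa_1\beta(z),\qquad\kappa_1=2+4p(R+1).$$

They all lie in the $c$-dimensional affine space $a+\ker P$, so they have a Radon point $z'$. Lemma 4.1(ii), with $\eta=1/(4\kappa_1)$, shows that

$$\|z'-z\|\le\kappa_1\beta(z),\qquad\beta(z')\le\tfrac12\beta(z).$$

Repeat this construction, stopping if $\beta$ becomes zero. The total displacement is at most $2\kappa_1\beta(z)\le2\kappa_1\|z\|$. Hence every step is permitted if the initial point is close enough to $0$. The final point, or the limit, belongs to $\bigcap_{s\in S}Q_s=Q$. This proves (7) with $\kappa_0=2\kappa_1$.

Lastly, (8) with $x=0$ and (7) give $d(tw,Q)=o(t)$ for $w\in W$. $\square$

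The first consequence concerns error bounds alone.

**Corollary 4.1** *Let $X=\mathbb R^n$ and $|\Lambda|\ge n$. Suppose that the $\varphi_i$ are paraconvex of order $1+\alpha$ and $1/(1+\alpha)<\theta\le1$, or that they are approximately convex and $\theta=1$. If every subsystem of $n$ inequalities has an error bound of order $\theta$ at $0$, then so does the whole system.*

**Proof** We use induction on $|\Lambda|$. If $|\Lambda|>n$, all the $Q_s$ have such error bounds by the induction hypothesis. Choose $S$ with $|S|=n+1$. It suffices to prove (7).

If $\bigcap_{s\in S}K(Q_s)=\{0\}$, compactness of the unit sphere gives $\|z\|\le\kappa_0\max_{s\in S}d(z,Q_s)$ near $0$, and (7) follows. Otherwise, take a unit vector $v$ in this intersection and apply Theorem 4.1 with $V=\mathbb Rv$. $\square$

We return to Problem (MP).

**Theorem 4.2** *Let $0$ be a local Pareto minimum of (MP), where $\dim X<\infty$, $C$ is closed, and the $f_k$, the active $g_i$ and the $h_j$ are Lipschitz near $0$. Let $c$ be the codimension of $\Gamma$. Suppose that Assumption 4.1 holds for a set $S\subseteq J$ of $c+2$ indices, and that $(A_s)$ holds for $s\in S$. If $c+1$ of the sets $H_1,\dots,H_m$ are closed, then (SKKT) holds.*

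**Proof** Let $V$ be the span of $\Gamma$. Every relative interior point of $\Gamma$ has a positive multiple $v$ for which $W\subseteq\Gamma$. Then (6) holds, and Theorem 4.1 gives $v\in K(Q)$. Since $K(Q)$ is a closed cone, $\Gamma\subseteq K(Q)$. Apply Lemma 3.1 and Theorem 3.1. $\square$

For smooth data, the error bounds alone suffice, in any Banach space.

**Theorem 4.3** *Let $0$ be a local Pareto minimum of (MP) with $C=T=X$. Let the $f_k$, the active $g_i$ and the $h_j$ be of class $C^{1,\alpha}$ near $0$, with their derivatives as convexificators. Then $\Gamma$ has a codimension $c$, which is at most the rank of these derivatives at $0$. If $c+2$ of the sets $Q_1,\dots,Q_m$ have error bounds of order $\theta>1/(1+\alpha)$, then (SKKT) holds. The same is true for $C^1$ data and $\theta=1$.*

**Proof** The cone $\Gamma$ is polyhedral and contains the common kernel of the derivatives, which gives the first assertion. Each $H_s$ is a translate of a finitely generated cone, and so is weak\* closed.

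Uniformly for $w$ in bounded subsets of $\Gamma$, we have $r_s(tw)=O(t^{1+\alpha})$, or $r_s(tw)=o(t)$ for $C^1$ data. The error bounds therefore give (5) whenever $W\subseteq\Gamma$. We conclude as in Theorem 4.2. $\square$

## 5 Lower bounds

In all the examples $C=T=X$. The convexificators are gradients, except in Example 5.1, where they are convex subdifferentials.

**Example 5.1** *For $1\le c<m$, closedness of $c$ sets is not enough, even for convex data satisfying every $(CQ_s)$.*

Write points of $X=\mathbb R^{c+1}$ as $(y,p,q)$ with $y\in\mathbb R^{c-1}$. Choose $a_1,\dots,a_c\in\mathbb R^{c-1}$ with sum zero, any $c-1$ of which are linearly independent. Take no constraints, and put

$$f_k=\langle a_k,y\rangle\ \ (k<c),\qquad f_c=\langle a_c,y\rangle+\sqrt{p^2+q^2}-q,\qquad f_k=p\ \ (k>c).$$

These functions are sublinear, so every $(CQ_s)$ holds. Adding the first $c$ of them shows that

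$$Q=\Gamma=\{y=0,\ p=0,\ q\ge0\}.$$

This cone has codimension $c$ and $f$ vanishes on it, so $0$ is a Pareto minimum.

We have $\partial^*f_c=\{a_c\}\times E$, where $E$ is the closed unit disc centred at $(0,-1)$. The set $H_c$ is closed, being the sum of a compact set and a polyhedral cone. For $s<c$, the compact convex set $\operatorname{co}\bigcup_{k\ne s}\partial^*f_k$ does not contain $0$. Hence $N_s$ and its translate $H_s$ are closed.

In (SKKT), the $q$-component would force the chosen point of $E$ to be $(0,0)$. The $p$-component would then give $\sum_{k>c}\lambda_k=0$. So (SKKT) fails.

In the remaining examples the data are differentiable, so all the $H_s$ are closed. In each of them $Q=\{0\}$, so $0$ is a Pareto minimum.

**Example 5.2** *For $0\le c\le m-2$, it is not enough to have $c+1$ qualifications with error bounds of order $1$.*

Let $X=\mathbb R^c\times\mathbb R$. Choose $a_1,\dots,a_{c+1}\in\mathbb R^c$ with sum zero, any $c$ of which are linearly independent. Take no constraints, and put

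$$f_k(y,t)=\langle a_k,y\rangle+t^2\ \ (k\le c+1),\qquad f_k(y,t)=-t\ \ (k>c+1).$$

Then $Q=\{0\}$, and $\Gamma=\{0\}\times\mathbb R_+$ has codimension $c$. For $s\le c+1$, the gradients defining $Q_s$ are linearly independent apart from repetitions. Hence $Q_s$ has an error bound of order $1$ and satisfies $(A_s)$. The $t$-component rules out (SKKT).

The data are convex and quadratic, so $c+2$ is sharp in Theorem 4.3 and in all three cases of Theorem 4.2. For $c=0$, $(CQ_1)$ also holds, so the number two in Theorem 3.2 is sharp.

For any $c$, one can obtain $(CQ_s)$ for all $s\le c+1$ by giving up convexity. Replace $t^2$ in $f_k$ by the $C^\infty$ function

$$\chi_k(t)=e^{-1/t^2}\prod_{1\le j\le c+1,\ j\ne k}\sin^2(1/t-j),\qquad\chi_k(0)=0.$$

At most one of the sines vanishes at a given $t\ne0$, so $\sum_k\chi_k(t)>0$ and the preceding conclusions persist. At the points $t=1/(s+\pi l)$, $l\in\mathbb N$, all $\chi_k$ with $k\ne s$ vanish. This gives $(CQ_s)$.

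**Example 5.3** *At the order $1/(1+\alpha)$, even $m-1$ error bounds together with their qualifications $(CQ_s)$ are not enough.*

Let $X=\mathbb R$, $0<\alpha\le1$ and $p=m-1\ge2$. Take no constraints, and put

$$\psi_k(\tau)=\cos\Big(\tau-\frac{2\pi k}{p}\Big)-\cos\frac{3\pi}{2p},\qquad f_k(t)=|t|^{1+\alpha}\psi_k(\log|t|)\quad(k\le p),$$

with $f_k(0)=0$, and $f_m(t)=-t$. These functions are of class $C^{1,\alpha}$, and $f_k'(0)=0$ for $k\le p$. Hence $\Gamma=\mathbb R_+$, $c=0$, and (SKKT) fails.

The open arcs $\{\psi_k>0\}$ cover the circle, so $Q=\{0\}$. The point $2\pi s/p$ lies only in the $s$-th arc. Thus $Q_s$ contains $\exp(2\pi s/p-2\pi l)$ for all $l\in\mathbb N$, and $(CQ_s)$ holds for $s\le p$.

All zeros of the $\psi_k$ are simple. By compactness, $d(t,Q_s)$ is at most a constant times $r_s(t)$ on $[1,e^{2\pi}]$. In particular,

$$d(t,Q_s)\le\kappa r_s(t)^{1/(1+\alpha)}$$

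on this interval. The inequality is invariant under $t\mapsto e^{2\pi}t$, so it holds for all $t>0$. For $t<0$ we have $d(t,Q_s)=|t|\le r_s(t)$. This proves the error bounds.

Replacing $|t|^{1+\alpha}$ by $e^{-1/t^2}$ leaves the sets $Q_s$ unchanged. So no qualification can be removed from Luu's theorem for general $C^\infty$ data, even on the line.

**Example 5.4** *The order $1/2$ is critical even for polynomials, with the qualifications $(A_s)$.*

Let $X=\mathbb R^2$ and $p=m-1\ge2$. Impose the constraints $x^2\le y\le px^2$, and put

$$f_k=\tfrac49x^4-(y-kx^2)^2\ \ (k\le p),\qquad f_m=-x.$$

Then $Q=\{0\}$, $\Gamma=\mathbb R_+\times\{0\}$ and $c=1$. The $x$-component rules out (SKKT). For $s\le p$,

$$Q_s=\{(x,ux^2):x\ge0,\ u\in U_s\},\qquad U_s=[s-\tfrac13,s+\tfrac13]\cap[1,p],$$

so $(A_s)$ holds.

To check the error bound, let $0<x\le1$ and $u=y/x^2$. Then $d((x,y),Q_s)\le x^2d(u,U_s)$. The polynomials $1-u$, $u-p$ and $\frac49-(u-k)^2$ have simple zeros. Hence, for some $\varepsilon>0$,

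$$r_s(x,y)\ge\varepsilon x^4d(u,U_s)\ge\frac{\varepsilon}{p+1}\,d((x,y),Q_s)^2\qquad(0\le u\le p+1).$$

For other values of $u$, the constraints give $d((x,y),Q_s)\le p\,r_s(x,y)$. For $x\le0$ we have $|x|\le r_s$ and $|y|\le r_s+px^2$. Thus $Q_1,\dots,Q_{m-1}$ all have error bounds of order $1/2$.

**Example 5.5** *In infinite dimensions, $m-1$ qualifications $(A_s)$ are not enough for convex $C^{1,1}$ data, even when $c=0$.*

Let $X=\ell^2$ and $p=m-1\ge2$. Choose disjoint nondegenerate compact intervals $U_1,\dots,U_p\subset(0,1)$. Let $E_s$ be the set of moment sequences $(\int z^j\,d\mu)_{j\ge0}$ of the signed measures $\mu$ on $U_s$ with total variation at most $1$.

Each $E_s$ is compact, convex and symmetric. Its span is dense, by the identity theorem for power series. The sum of these spans is direct, by the Weierstrass approximation theorem. Take no constraints, let $f_m$ be a nonzero continuous linear functional, and put

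$$f_k(x)=d\Big(x,\sum_{s\ne k}E_s\Big)^2\qquad(k\le p).$$

These $p$ functions are convex and of class $C^{1,1}$, with zero gradient at $0$. Hence $\Gamma=\{f_m\le0\}$, $c=0$, and (SKKT) fails. Directness of the sum gives $Q=\{0\}$.

For $s\le p$, the cone $Z(Q_s)$ contains $\operatorname{span}E_s\cap\{f_m<0\}$, which is dense in $\Gamma$. So $(A_s)$ holds. Consequently, finite dimensionality cannot be dropped from the convex case of Theorem 4.2.

## References

[1] Ehrgott, M. and Nickel, S., On the number of criteria needed to decide Pareto optimality, Math. Methods Oper. Res., 55 (2002), 329-345.

[2] Giorgi, G., Jiménez, B. and Novo, V., Strong Kuhn-Tucker conditions and constraint qualifications in locally Lipschitz multiobjective optimization problems, TOP, 17 (2009), 288-304.

[3] Golestani, M. and Nobakhtian, S., Convexificators and strong Kuhn-Tucker conditions, Comput. Math. Appl., 64 (2012), 550-557.

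[4] Haeser, G. and Ramos, A., Constraint qualifications for Karush-Kuhn-Tucker conditions in multiobjective optimization, J. Optim. Theory Appl., 187 (2020), 469-487.

[5] Jeyakumar, V. and Luc, D.T., Nonsmooth calculus, minimality, and monotonicity of convexificators, J. Optim. Theory Appl., 101 (1999), 599-621.

[6] Li, M., Meng, K. and Yang, X., On error bound moduli for locally Lipschitz and regular functions, arXiv:1608.03360.

[7] Li, X.F. and Zhang, J.Z., Stronger Kuhn-Tucker type conditions in nonsmooth multiobjective optimization: locally Lipschitz case, J. Optim. Theory Appl., 127 (2005), 367-388.

[8] Luu, D.V., Karush-Kuhn-Tucker necessary conditions for local Pareto minima of constrained multiobjective programming problems, Thang Long University.

[9] Maeda, T., Constraint qualifications in multiobjective optimization problems: differentiable case, J. Optim. Theory Appl., 80 (1994), 483-500.

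[10] Ngai, H.V., Luc, D.T. and Théra, M., Approximate convex functions, J. Nonlinear Convex Anal., 1 (2000), 155-176.

[11] Radon, J., Mengen konvexer Körper, die einen gemeinsamen Punkt enthalten, Math. Ann., 83 (1921), 113-115.

[12] Rolewicz, S., On paraconvex multifunctions, Oper. Res. Verfahren, 31 (1979), 539-546.

[13] Stein, O. and Volk, M., Generalized polarity and weakest constraint qualifications in multiobjective optimization, Optimization Online, 2022.
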